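# Local and global optimization of the asymptotic convergence rate of the Diaconis–Holmes–Neal sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the asymptotic convergence rate of the Diaconis–Holmes–Neal sampler when each of its $n$ sites has its own reversal probability. Assuming two conjectures, Gade and Overton showed that the best constant probability is a sharp local optimizer among reflection-symmetric choices. We prove unconditionally, for every $n\ge3$, that it is the unique global optimizer in that class, and a sharp one. When all $n$ parameters are free, we prove that it is always a strict local optimizer, but that for all large $n$ it is not a global one. This disproves the conjecture that the extra parameters cannot accelerate the chain.

*MSC:* 60J10; 15A18; 49J52; 65K10

*Keywords:* Diaconis–Holmes–Neal sampler; Markov chain optimization; Nonreversible Markov chains; Spectral radius; Chebyshev polynomials

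## 1. Introduction

A Markov chain Monte Carlo method usually has parameters that affect its speed but not its target distribution. Its long-run speed is governed by the *reduced spectral radius* $\rho^R$ of the transition matrix, the largest eigenvalue modulus after one copy of the eigenvalue 1 is removed. For reversible chains, minimizing $\rho^R$ is a convex problem [2]. Nonreversible chains obtained by lifting can be much faster [4,7], but for them $\rho^R$ is neither convex nor Lipschitz.

The basic lifted chain is that of Diaconis, Holmes and Neal [7]. Let $n\ge3$ and take the states $(j,\pm)$, $1\le j\le n$. At site $j$ the walker reverses direction with probability $x_j$ and then takes one step:
$$K\big((j,\pm),(j\pm1,\pm)\big)=1-x_j,\qquad K\big((j,\pm),(j\mp1,\mp)\big)=x_j .$$
Here $(n+1,+)$ means $(n,-)$, and $(0,-)$ means $(1,+)$. The matrix $K(\mathbf x)$ is doubly stochastic for $\mathbf x\in[0,1]^n$. After relabeling the states it is the matrix (3.1) of Gade and Overton [11], our $(x_1,\dots,x_n)$ being their $(x_n,x_1,\dots,x_{n-1})$. Write
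$$f(\mathbf x)=\rho^R(K(\mathbf x)),\qquad \theta=\frac\pi n,\qquad x_0=\frac{\sin\theta}{1+\sin\theta},\qquad \rho_0=\frac{\cos\theta}{1+\sin\theta},$$
and $\mathbf x_0=x_0e$, where $e=[1,\dots,1]^T$. A vector is *symmetric* if the reflection $j\mapsto n+1-j$ fixes it, and *antisymmetric* if the reflection changes its sign.

Gade and Overton showed that $\mathbf x_0$ is the best constant vector, with $f(\mathbf x_0)=\rho_0$, and conjectured that no nonconstant vector does better. Their main result [11, Theorem 1] concerns the symmetric vectors, which form an $\lfloor\frac{n+1}2\rfloor$-parameter family. It says that $\mathbf x_0$ is a sharp local minimizer in this family, meaning that $f$ grows at least linearly away from it. The result depends on two conjectures about subdifferentials, which they checked by computer for particular $n$.

Later work has treated the spectra of second-order and lifted chains [8,15] and nonuniform targets [12], but we know of none that settles these optimization problems. The closest results concern continuous analogues. For the damped wave equation with fixed boundary, Cox and Overton [5] proved that the best constant damping is locally optimal along lines. Freitas [10] and Castro and Cox [3] showed that for a string it is not globally optimal. For the Goldstein–Taylor model on a circle, on the other hand, Dietert and Evans [9] state that a constant jump rate is globally optimal. We use none of these results, and we indicate below where we borrow their ideas.

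The paper is organized as follows. Section 2 reduces the eigenvalue problem to a tridiagonal one and recalls the one-parameter case. Section 3 treats $n$ parameters. We prove that $\mathbf x_0$ is a strict local minimizer, with quadratic growth, for every $n\ge 3$ (Theorem 1). We then construct, for all large $n$, a chain that improves on $\rho_0$ by a positive multiple of $n^{-3}$ (Theorem 2). Section 4 contains our main result, Theorem 3: for every $n\ge3$ there is $\kappa_n>0$ such that
$$f(\mathbf x)\ge\rho_0+\kappa_n\|\mathbf x-\mathbf x_0\|\qquad\text{for all symmetric }\mathbf x\in[0,1]^n .$$
Thus the theorem of [11] holds without its conjectures and holds globally, and by Theorem 2 symmetry cannot be dropped from the global statement.

## 2. The one-parameter optimization problem

Put $c_h=\cos h\theta$, $s_h=\sin h\theta$, $c=c_1$ and $s=s_1$. Let $P(\lambda)=\det(\lambda I-K(\mathbf x))/(\lambda-1)$, a monic polynomial of degree $2n-1$. Then $f(\mathbf x)$ is the largest modulus of a root of $P$. This also defines $f$ for complex $\mathbf x$, in agreement with [11].

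Let $T$ be the $n\times n$ matrix with $T_{j,j+1}=T_{j+1,j}=\frac12$, $T_{11}=T_{nn}=-\frac12$, and zeros elsewhere. The following reduction is modeled on the proof of the Ihara–Bass formula [1].

**Lemma 1.** *With $X=\operatorname{Diag}(\mathbf x)$,*
$$(\lambda+1)P(\lambda)=\det\big((\lambda^2-1)I+2(I-X)(I-\lambda T)\big).$$

**Proof.** Let $\Pi$ be the permutation matrix that exchanges $(j,+)$ with $(j+1,-)$ for $j<n$ and fixes $(1,-)$ and $(n,+)$. Let $E$ be the $2n\times n$ matrix whose $j$th column has $1$ at $(j,+)$, $-1$ at $(j,-)$, and zeros elsewhere. Exchanging the labels $+$ and $-$ turns $K$ into $(I-E(I-X)E^T)\Pi$. Hence
$$\det(\lambda I-K)=\det(\lambda I-\Pi)\,\det\big(I+(I-X)E^T\Pi(\lambda I-\Pi)^{-1}E\big).$$
Now substitute $E^TE=2I$, $E^T\Pi E=-2T$, and
$$\det(\lambda I-\Pi)=(\lambda-1)^{n+1}(\lambda+1)^{n-1},\qquad \Pi(\lambda I-\Pi)^{-1}=\frac{\lambda\Pi+I}{\lambda^2-1}.\qquad\square$$

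If some $x_j=1$, the lemma gives $P(1)=0$. Otherwise we pass to the odds $b_j=x_j/(1-x_j)$ and define
$$\epsilon=\frac{\lambda-\lambda^{-1}}2,\qquad H(\lambda)=\frac{\lambda+\lambda^{-1}}2I+\epsilon\operatorname{Diag}(\mathbf b)-T,\qquad B=\prod_j(1+b_j).$$
The lemma becomes
$$\lambda^n\det 2H(\lambda)=B(\lambda+1)P(\lambda).\tag{2.1}$$

For each integer $h$, the vector $\phi_h(j)=\sin(h\theta(j-\frac12))$ satisfies $T\phi_h=c_h\phi_h$. Normalizing $\phi_1,\dots,\phi_n$ gives an orthonormal basis $v_1,\dots,v_n$. The vector $v_h$ is symmetric for odd $h$ and antisymmetric for even $h$.

If all $b_j$ equal $b\ge0$, then (2.1) is the product of the quadratics $(1+b)\lambda^2-2c_h\lambda+1-b$, $1\le h\le n$. As in [7,11], the reduced spectral radius is therefore
$$F(b)=\begin{cases}\sqrt{(1-b)/(1+b)},&b\le s,\\[2pt] \big(c+\sqrt{b^2-s^2}\big)/(1+b),&b\ge s.\end{cases}\tag{2.2}$$
We have $F(b)<1$ for $b>0$. The only minimizer of $F$ is $b=s$, which corresponds to $x_0$, and $F(s)=\rho_0$.

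## 3. The $n$-parameter optimization problem

Write $\mathbf b=se+\delta$ and $J(\lambda)=\frac12\big((1+s)\lambda+(1-s)/\lambda\big)$. By (2.1), a number $\lambda\ne0,-1$ is a root of $P$ exactly when $J(\lambda)$ is an eigenvalue of $T-\epsilon\operatorname{Diag}(\delta)$. If $\lambda=\rho_0\exp z$, then
$$J=c\cosh z,\qquad \epsilon=\frac{\sinh z-s\cosh z}c,\qquad (c^2\epsilon+sJ)^2=J^2-c^2.\tag{3.1}$$

### 3.1. Perturbation of the eigenvalues of $T$

For $1\le h<n$ and small complex $\delta$, let $\mu_h(\delta)$ be the eigenvalue of $T-\operatorname{Diag}(\delta)$ near $c_h$. Put $\delta_{hp}=v_h^T\operatorname{Diag}(\delta)v_p$. The perturbation series for a simple eigenvalue [13, Chapter II] gives
$$\mu_h(\delta)=c_h-A_h(\delta)+S_h(\delta)+O(\|\delta\|^3),\qquad A_h(\delta)=\delta_{hh},\quad S_h(\delta)=\sum_{p\ne h}\frac{\delta_{hp}^2}{c_h-c_p}.$$

For integers $l$, let $\hat\delta_l=\frac1n\sum_j\delta_j\cos(l\theta(j-\frac12))$, so that $\hat\delta_{-l}=\hat\delta_l=-\hat\delta_{l+2n}$. These coefficients determine $\delta$. They vanish for odd $l$ if $\delta$ is symmetric, and for even $l$ if $\delta$ is antisymmetric. For $h,p<n$ we have $\delta_{hp}=\hat\delta_{p-h}-\hat\delta_{p+h}$; for $p=n$ the right side must be divided by $\sqrt2$. In particular,
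$$A_h=\hat\delta_0-\hat\delta_{2h},\qquad A_h+A_{n-h}=2\hat\delta_0.\tag{3.2}$$
So a symmetric vector with $A_1=\dots=A_{n-1}=0$ is zero.

We also need two elementary facts. Whenever the denominators are nonzero,
$$\frac1{c_h-c_{h+l}}+\frac1{c_h-c_{h-l}}=\frac{2c_h}{c_{2h}-c_l}.\tag{3.3}$$
Also, since $|c_h-c_{h\pm1}|=2\sin(\theta/2)\sin((h\pm\frac12)\theta)$,
$$|c_h-c_p|\ge\theta s_h/\pi\qquad(1\le p\le n,\ p\ne h).\tag{3.4}$$

**Lemma 2.** *Let $\xi$ be real and antisymmetric. Then*
$$S_h(\xi)=\frac12\sum_p\frac{(\hat\xi_{p-h}-\hat\xi_{p+h})^2}{c_h-c_p},\qquad -S_{n-h}(\xi)=\frac12\sum_p\frac{(\hat\xi_{p-h}+\hat\xi_{p+h})^2}{c_h-c_p},$$
*where $p$ runs over the residues modulo $2n$ with $p-h$ odd. For $h=\lfloor n/2\rfloor$ we have $c_h\big(S_h(\xi)-S_{n-h}(\xi)\big)\le0$.*

**Proof.** The first formula follows from the expression for $\xi_{hp}$, because the terms $p$ and $-p$ agree and the term $p=0$ vanishes. Replacing $(h,p)$ by $(n-h,n+p)$ gives the second. Adding the two and using (3.3),
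$$S_h-S_{n-h}=4c_h\sum_{0<l<n,\ l\text{ odd}}\frac{\hat\xi_l^{\,2}}{c_{2h}-c_l}.$$
For $h=\lfloor n/2\rfloor$ every denominator is negative. $\square$

### 3.2. Local optimality

The splitting of the double eigenvalues below parallels the analysis of Cox and Overton [5]. To control a whole neighborhood, we combine it with Lemma 2, which concerns the eigenvalues nearest the imaginary axis.

**Theorem 1.** *For each $n\ge3$ there is $\kappa>0$ such that*
$$f(\mathbf x_0+\mathbf y)\ge\rho_0+\kappa\big(\|\mathbf y_{\rm sym}\|+\|\mathbf y\|^2\big)$$
*for all sufficiently small $\mathbf y\in\mathbb R^n$, and for all sufficiently small symmetric $\mathbf y\in\mathbb C^n$. Here $\mathbf y_{\rm sym}$ is the symmetric part of $\mathbf y$. In the real case the exponent 2 cannot be lowered.*

**Proof.** Split $\delta=\eta+\xi$ into its symmetric and antisymmetric parts, and put $t=\|\eta\|+\|\xi\|^2$. Since $\delta_j=(1+s)^2y_j+O(|y_j|^2)$, the number $t$ is comparable to $\|\mathbf y_{\rm sym}\|+\|\mathbf y\|^2$.

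If the inequality fails, there is a sequence with $0<t\to0$ and $f\le\rho_0+o(t)$. Along a subsequence, $\eta/t\to\eta^*$ and $\xi/\sqrt t\to\xi^*$, not both zero. Abbreviate $A_h=A_h(\eta^*)$, $S_h=S_h(\xi^*)$ and $\tau=s/c$. The equation $J=\mu_h(\epsilon\delta)$ reads
$$c\cosh z-c_h=t\,g_h(z)+o(t),\qquad g_h=-\epsilon A_h+\epsilon^2S_h,\tag{3.5}$$
locally uniformly in $z$. Its roots near the imaginary axis give roots of $P$, so they satisfy $\operatorname{Re}z\le o(t)$.

For $2\le h\le n-2$, the unperturbed roots $\pm i\omega_h$, with $\cos\omega_h=c_h/c$, are simple. They move by
$$t\,\frac{g_h(\pm i\omega_h)}{\pm ic\sin\omega_h}+o(t).\tag{3.6}$$

For $h=1$ there is a double root at $0$. By the argument principle, the two nearby roots satisfy
$$z_++z_-=\frac{2t}c g_1'(0)+o(t),\qquad z_+^2+z_-^2=\frac{4t}cg_1(0)+o(t).$$
Thus $z_\pm=\pm\sqrt{2tg_1(0)/c}+o(\sqrt t)$. It follows that $g_1(0)=\tau(A_1+\tau S_1)$ is real and nonpositive, and that $g_1'(0)=-(A_1+2\tau S_1)/c$ has nonpositive real part. The substitution $z\mapsto z+i\pi$ reduces $h=n-1$ to the same calculation with $-S_{n-1}$ in place of $S_1$. Hence
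$$A_1+\tau S_1\le0\le\operatorname{Re}(A_1+2\tau S_1),\qquad A_{n-1}-\tau S_{n-1}\le0\le\operatorname{Re}(A_{n-1}-2\tau S_{n-1}).\tag{3.7}$$

*The real case.* The real part of (3.6), together with (3.7), gives
$$A_h+2\tau(c_h/c)S_h\ge0\qquad(1\le h<n).\tag{3.8}$$
Add these inequalities for $h=\lfloor n/2\rfloor$ and $n-h$. By (3.2) and Lemma 2, $\hat\eta^*_0\ge0$.

On the other hand, (3.7) gives $A_1\le-\tau S_1$ and $A_{n-1}\le0$, so $2\hat\eta_0^*\le-\tau S_1$. Every term of $S_1$ is nonnegative, because $c_1$ is the largest eigenvalue of $T$. Therefore $\hat\eta_0^*=S_1=0$.

Since also $\xi^*_{11}=0$, we get $\operatorname{Diag}(\xi^*)v_1=0$. No entry of $v_1$ vanishes, so $\xi^*=0$. Now (3.8) and (3.2) force every $A_h$ to vanish. Thus $\eta^*=0$, a contradiction.

*The complex symmetric case.* Here all $S_h=0$. By (3.7), $A_1=A_{n-1}=0$, and so $A_{n-h}=-A_h$ for all $h$. By (3.6),
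$$\operatorname{Re}A_h\ge s\,|\cot\omega_h|\,|\operatorname{Im}A_h|\qquad(2\le h\le n-2).$$
Applying this to $h$ and $n-h$ gives $A_h=0$ for $h\ne n/2$. If $n$ is even, then $A_{n/2}=-A_{n/2}$ vanishes too. Again $\eta^*=0$, a contradiction.

*The exponent.* Take $\delta=\sqrt t\,\xi^*-Cte$, with $\xi^*\ne0$ real and antisymmetric. For large $C$, both $A_1+\tau S_1$ and $A_{n-1}-\tau S_{n-1}$ are negative. Each double root then splits into two roots with the same real part, which is $O(t)$. With (3.6) this gives $f=\rho_0+O(t)=\rho_0+O(\|\mathbf y\|^2)$. $\square$

### 3.3. Construction of a faster chain

Let $n$ be large. Choose $k\in\{2,3\}$ so that $N=n-k$ is odd, and put
$$a=k^2/2,\qquad\sigma=\sin(k\theta/2),\qquad u_l(j)=2\cos\big(l\theta(j-\tfrac12)\big).$$
Then $\operatorname{Diag}(u_l)\phi_h=\phi_{h+l}+\phi_{h-l}$ and $u_{2N}=-u_{2k}$. For a small fixed $w\in(0,1)$ we take
$$\delta=w\theta\,u_N+\theta^2\xi+\theta^3\eta,\qquad \eta=a\,u_{2N}-\tfrac32w^2e,\tag{3.9}$$
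where $\xi$ is the antisymmetric vector of Lemma 4 below. By (3.2),
$$A_h(\eta)=-\tfrac32w^2+a\mathbf 1_{h=k}-a\mathbf 1_{h=n-k}.\tag{3.10}$$

Each term in (3.9) has its own purpose. The oscillation $u_N$ pulls the eigenvalues inward, except near the imaginary axis. The term $u_{2N}$ removes that exception at the expense of the mode $h=n-k$, which is repaired by $\xi$. The constant term makes the double eigenvalues split away from the real axis.

**Lemma 3.** *Let $n>12$. If $h\ne k,n-k$, then $S_h(u_N)=c_h/(c_h^2-\sigma^2)$. If also $h\ne2k,n-2k$, then the coefficient of $t_1^2t_3$ in $\mu_h(t_1u_N+t_3\eta)$ is $-aQ_h$, where*
$$Q_h=\frac1{1-\sigma^2}\left(\frac1{c_h^2-\sigma^2}+\frac{c_k}{c_h^2-c_k^2}\right).$$
*For every $h$, $|c_h^2-\sigma^2|\ge\theta^2/\pi^2$.*

**Proof.** Since $N$ is odd, $2|c_h^2-\sigma^2|=|c_{2h}-c_N|\ge1-c\ge2\theta^2/\pi^2$.

Let $R$ be the reduced resolvent: $R\phi_h=0$, and $R\phi_p=\phi_p/(c_h-c_p)$ for $p\not\equiv\pm h\pmod{2n}$. If $V$ is diagonal and $v_h^TVv_h=0$, the second- and third-order terms of the eigenvalue of $T-V$ are $v_h^TVRVv_h$ and $-v_h^TVRVRVv_h$. The constant part of $\eta$ only shifts the eigenvalue, so it can be ignored.

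Put $D_j=c_h-c_{h+jN}$. The first restriction on $h$ makes $\phi_{h\pm2N}$ orthogonal to $\phi_h$. Thus $S_h(u_N)=1/D_1+1/D_{-1}$, and (3.3) applies.

The second restriction does the same for $\phi_{h\pm4N}$. At third order, only the orderings of the index shifts $\pm(N,N,-2N)$ then contribute. The coefficient is therefore
$$-2a\left(\frac1{D_1D_2}+\frac1{D_1D_{-1}}+\frac1{D_{-1}D_{-2}}\right).$$
Let $\psi=N\theta/2$ and $r_j=\sin(h\theta+j\psi)$, so that $D_j=2r_j\sin j\psi$. Writing $\sin\psi/(r_1r_2)$ and $\sin\psi/(r_{-1}r_{-2})$ as differences of cotangents gives
$$\frac{\sin\psi}{r_1r_2}+\frac{\sin\psi}{r_{-1}r_{-2}}=\frac{\sin4\psi}{r_2r_{-2}}-\frac{\sin2\psi}{r_1r_{-1}}.$$
So the coefficient equals
$$-\frac a{\sin^2\psi}\left(\frac{\cos2\psi}{r_2r_{-2}}-\frac1{r_1r_{-1}}\right).$$
Finally, $\sin^2\psi=1-\sigma^2$, $\cos2\psi=-c_k$, $r_1r_{-1}=\sigma^2-c_h^2$ and $r_2r_{-2}=c_k^2-c_h^2$. $\square$

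**Lemma 4.** *Given $k$ and $w$, there are an integer $L$ and real numbers $\alpha_l$, independent of $n$, such that $\xi=\sum_{0<l\le L,\ l\text{ odd}}\alpha_lu_l$ satisfies, for all large $n$,*
$$\big|\theta^2c_hS_h(\xi)-a\mathbf 1_{h=n-k}\big|\le w^4\qquad(1\le h<n).$$

**Proof.** All sums in this proof run over the odd integers. For a bounded sequence with $\alpha_{-l}=\alpha_l$ and for $h\ge1$, put
$$\Sigma_h^\pm=\sum_l\frac{(\alpha_l\pm\alpha_{l+2h})^2}{l(l+2h)}.$$
Partial fractions give
$$\sum_l\frac1{l(l+2h)}=\sum_l\frac1{l^2-4h^2}=0,\qquad\sum_l\frac1{|l(l+2h)|}=O\Big(\frac{\log 2h}h\Big).\tag{3.11}$$
Another partial fraction expansion shows that $\sum_l(l^2-4h^2)^{-1}(l^2-4k^2)^{-1}$ vanishes for $h\ne k$. It is positive for $h=k$. So a suitable multiple $\zeta_l$ of $(l^2-4k^2)^{-1}$ satisfies
$$8\sum_l\frac{\zeta_l}{l^2-4h^2}=a\mathbf 1_{h=k}.$$

Take $\alpha_l=Z+\zeta_l/Z$. Expanding the squares and using (3.11),
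$$\Sigma_h^-=O(Z^{-2}),\qquad\Sigma_h^+=a\mathbf 1_{h=k}+O(Z^{-2}),$$
uniformly in $h$. Fix $Z$ so that both errors are below $w^4/3$. Then replace $\alpha_l$ by $0$ for $|l|>L$. For large $L$ this changes every $\Sigma_h^\pm$ by less than $w^4/3$. Indeed, the bound in (3.11) handles all large $h$ regardless of $L$, and dominated convergence handles the remaining finitely many.

For this truncated sequence and fixed $h$, Lemma 2 gives, as $n\to\infty$,
$$\theta^2c_hS_h(\xi)\to\Sigma_h^-,\qquad\theta^2c_{n-h}S_{n-h}(\xi)\to\Sigma_h^+.$$
Moreover, (3.4) gives $\theta^2|S_h(\xi)|\le5\|\xi\|_\infty^2/\min(h,n-h)$, and $\|\xi\|_\infty$ is bounded independently of $n$. This bound proves the claim when $\min(h,n-h)$ exceeds a constant. The two limits prove it for the other $h$. $\square$

### 3.4. Location of the eigenvalues

We now estimate all the roots of $P$ for the choice (3.9). In this subsection, $C$ and the constants in $O(\cdot)$ are absolute. The symbol $o(\cdot)$ refers to $n\to\infty$ with $w$ fixed, uniformly in $h$. We take $w$ small first, and then $n$ large.

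Let $\Lambda\ge1$ be a bound for $\|\xi\|_\infty$ that is independent of $n$. Fix $1\le h<n$ and put
$$g=\theta s_h/10,\qquad\nu=|c_h|+\theta,\qquad\chi=g/\nu,$$
so that $\theta^2/C\le\chi\le1$. By (3.4), the discs $|\mu-c_h|\le g$ belonging to different $h$ are disjoint.

**Lemma 5.** *The function $\mu_h(t_1u_N+t_2\xi+t_3\eta)$ continues analytically, as an eigenvalue, to the polydisc*
$$|t_1|\le\sqrt{g\nu}/100,\qquad|t_2|\le g/(100\Lambda),\qquad|t_3|\le g/100,$$
*and it differs from $c_h$ there by less than $g$.*

**Proof.** Let $|\mu-c_h|=g$. Then $|\mu-c_l|\ge g$ for all $1\le l\le n$.

In the basis $(v_l)$, each row and column of $\operatorname{Diag}(u_N)$ has at most two nonzero entries, each of modulus at most 2. A nonzero entry at $(l,l')$ requires $|c_l+c_{l'}|\le3\theta$. For such a pair we claim that
$$|\mu-c_l|\,|\mu-c_{l'}|\ge g\nu/100.$$
If $|c_h|\ge4\theta$, the two factors sum to at least $2|c_h|-4\theta$, so one of them is at least $\nu/3$. Otherwise $g\ge\theta/20\ge\nu/100$. This proves the claim.

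Let $W$ be diagonal in the basis $(v_l)$, with entries $|\mu-c_l|^{-1/2}$, and let $V=\operatorname{Diag}(t_1u_N+t_2\xi+t_3\eta)$. Since $\|\eta\|_\infty\le11$, we obtain $\|WVW\|\le(40+1+11)/100<1$. As $W(\mu I-T)W$ is unitary, $\mu I-T+V$ is invertible. So no eigenvalue crosses the circle, which encloses exactly one throughout the polydisc. $\square$

Let $\mu_{pqr}$ be the coefficient of $t_1^pt_2^qt_3^r$ in this function. It is real, and conjugation by the reflection shows that it vanishes unless $p+q$ is even. We have
$$\mu_{001}=-A_h(\eta),\qquad\mu_{200}=S_h(u_N),\qquad\mu_{020}=S_h(\xi).$$
A nonzero term of $\mu_{110}=2\sum_{l\ne h}(u_N)_{hl}\xi_{lh}/(c_h-c_l)$ requires both $|c_h+c_l|\le3\theta$ and $|c_h-c_l|\le L\theta$. Thus
$$\mu_{110}=0\quad\text{unless }|c_h|\le(L+3)\theta.\tag{3.12}$$

Let $\Omega_h=\{\lambda:|J(\lambda)-c_h|<g\}$. On its closure $|J^2-c^2|\le2s_h^2$, so $|\epsilon|\le3s_h$ by (3.1). Write
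$$M(\epsilon)=\mu_h(\epsilon\delta)=c_h+\sum_{d\ge1}M_{pqr}\epsilon^d,\qquad d=p+q+r,\quad M_{pqr}=\mu_{pqr}w^p\theta^{p+2q+3r}.$$
Cauchy's estimates and Lemma 5 give
$$|M_{pqr}|(3s_h)^d\le g\,\tau_1^p\tau_2^q\tau_3^r,\qquad(\tau_1,\tau_2,\tau_3)=3000\,(w\sqrt\chi,\ \Lambda\theta,\ \theta^2).\tag{3.13}$$
Since only even $p+q$ occur, on the closure of $\Omega_h$ we have
$$|M-c_h|\le Cg(w^2\chi+\Lambda^2\theta^2)<g.\tag{3.14}$$
By Rouché's theorem, the equation $J=M$ has exactly two roots in $\Omega_h$.

*These roots are not real.* For real $\lambda$ we have $|J(\lambda)|\ge c$, which settles the cases $2\le h\le n-2$.

For $h=1$ or $n-1$, both $g$ and $\chi$ are $O(\theta^2)$. At a root, (3.14) gives $|J^2-c^2|\le C\Lambda^2\theta^4$, and (3.1) then gives $\epsilon=-c_h\theta(1+o(1))$. By (3.12) and (3.13), the terms of $M-c_h$ other than those indexed $001$, $200$ and $020$ sum to $o(\theta^4)$. From (3.10) and Lemmas 3 and 4,
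$$\operatorname{sign}(c_h)\,M=c+\theta^4\big(-\tfrac32w^2+w^2+O(w^4)+o(1)\big).$$
So $|J|=|M|<c$ in these cases too.

We have thus found $2n-2$ distinct roots of $P$, namely a conjugate pair in each $\Omega_h$.

*Their moduli.* At such a root put $G=-\operatorname{Im}M/\operatorname{Im}\epsilon$. The imaginary and real parts of $J=M$ give the exact identities
$$\frac{1-|\lambda|^2}{1+|\lambda|^2}=s+G,\qquad\operatorname{Re}\epsilon=-\frac{(s+G)\operatorname{Re}M}{1-s(s+G)}.\tag{3.15}$$
So $|\lambda|<\rho_0$ exactly when $G>0$.

Write $G=\sum G_{pqr}$, where $G_{pqr}=-M_{pqr}\operatorname{Im}(\epsilon^d)/\operatorname{Im}\epsilon$. The last quotient has modulus at most $d|\epsilon|^{d-1}$, so
$$|G_{pqr}|\le d\,\theta\,\tau_1^p\tau_2^q\tau_3^r.\tag{3.16}$$
Hence $G=O(\theta)$, and (3.15) gives $|\operatorname{Re}\epsilon|\le C\theta\nu$.

When $r=0$, the degree $d$ is even. The quotient is then at most $d\,|\operatorname{Re}\epsilon|\,|\epsilon|^{d-2}$ in modulus, so
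$$|G_{pq0}|\le Cd\,\theta^3\chi^{-1}\tau_1^p\tau_2^q.\tag{3.17}$$
Now $\chi^{-1}\tau_1^2\le Cw^2$ and $\chi^{-1}\tau_2^2\le C\Lambda^2$. It follows that $|G|\le C\Lambda^2\theta^3$, and that most terms are negligible:

- By (3.16), the terms with $r\ge2$, or with $r=1$ and $q\ge1$, sum to $o(\theta^3)$.
- By (3.17), the terms with $r=0$ and $q\ge3$, or with $r=0$, $p\ge2$ and $q\ge1$, sum to $o(\theta^3)$.
- By (3.12) and (3.17), $G_{110}=o(\theta^3)$, since it vanishes unless $\chi^{-1}\le CL$.
- The terms with $q=0$, $r\le1$ and $p\ge4$ sum to $O(w^4\theta^3)$.

Four terms remain. The first is $G_{001}=\theta^3A_h(\eta)$.

By (3.14) and (3.15), the number $-\operatorname{Re}\epsilon/\theta$ equals $c_h+\nu(O(w^2)+o(1))$, and it also equals $c_h+o(1)$. Cauchy's estimates give $|\mu_{200}|\le C/\nu$ and $\theta^2|\mu_{020}|\le C\Lambda^2$. Using Lemma 4 in the second line, we obtain
$$\theta^{-3}G_{200}=2w^2c_hS_h(u_N)+O(w^4)+o(1),$$
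$$\theta^{-3}G_{020}=2a\mathbf 1_{h=n-k}+O(w^4)+o(1).$$

For the last term we claim that
$$\theta^{-3}G_{201}=-\frac{2w^2\sigma^2}{c_h^2-\sigma^2}+o(1).$$
If $|c_h|>\sqrt\theta$, then $\chi\le\sqrt\theta$, and both sides are $o(1)$ by (3.16). If $|c_h|\le\sqrt\theta$, then $\epsilon^2=-1+o(1)$ by (3.1), so Lemma 3 gives $G_{201}=-aw^2\theta^5Q_h(1+o(1))$. The claim follows because $a\theta^2=2\sigma^2(1+o(1))$ and $\theta^2/(c_h^2-\sigma^2)$ is bounded.

Adding the four terms, we find for $h\ne k,n-k$ that
$$\theta^{-3}G=-\frac32w^2+\frac{2w^2c_h^2}{c_h^2-\sigma^2}-\frac{2w^2\sigma^2}{c_h^2-\sigma^2}+O(w^4)+o(1)=\frac{w^2}2+O(w^4)+o(1).$$
For $h=k$ and $h=n-k$ the sum is $a+O(w^2)+o(1)$. So $G\ge w^2\theta^3/4$ for every $h$, and (3.15) yields $|\lambda|\le\rho_0-w^2\theta^3/5$.

*The remaining root.* Call it $\lambda_*$, and put $\ell(b)=\log\frac{1-b}{1+b}$. Lemma 1 gives $P(0)=\prod_j(1-2x_j)$. Writing $G_h$ for the value of $G$ in $\Omega_h$, we get
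$$\log|\lambda_*|=\sum_{j=1}^n\ell(s+\delta_j)-\sum_{h=1}^{n-1}\ell(s+G_h)=\ell(s)+O(w^2\theta)+o(\theta).$$
Here we used $\sum\delta_j=O(\theta^2)$, $\sum\delta_j^2=O(w^2\theta)$ and $\sum|G_h|=o(\theta)$. Since $\ell(s)=2\log\rho_0\sim-2\theta$, we have $|\lambda_*|\le\rho_0\exp(-\theta/2)$, which is below the bound for the other roots.

Finally, (3.9) gives $|x_j-x_0|\le3wx_0$ for large $n$. We have proved:

**Theorem 2.** *There is $w_0>0$ with the following property. For each $w\in(0,w_0]$ and all sufficiently large $n$, there is $\mathbf x\in(0,1)^n$ such that*
$$\max_j|x_j/x_0-1|\le3w\qquad\text{and}\qquad f(\mathbf x)\le\rho_0-\frac{\pi^3w^2}{5n^3}.$$
*In particular, for all large $n$, $\mathbf x_0$ does not minimize $f$ over $[0,1]^n$.*

## 4. The $\lfloor\frac{n+1}2\rfloor$-parameter optimization problem

Now let $n\ge3$ be arbitrary and let $\mathbf x\in[0,1)^n$ be symmetric, with mean odds $\bar b=\frac1n\sum_j b_j$. We shall show that $f(\mathbf x)\ge F(\bar b)$, so that averaging the odds never slows the chain.

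As in [9], we treat large and small means separately. For a large mean we find a real eigenvalue by following a family of self-adjoint operators, a device used in [6,9].

**Lemma 6.** *If $\bar b\ge s$, then $f(\mathbf x)\ge F(\bar b)$.*

**Proof.** Let $r=F(\bar b)\in(0,1)$. By (3.2) and (2.2),
$$v_1^TH(r)v_1+v_{n-1}^T\big(-H(-r)\big)v_{n-1}=(1+\bar b)r+(1-\bar b)/r-2c=0.$$
So one of the two terms is nonpositive.

Suppose it is the first. Since $H(1)=I-T$ is positive definite, $H(\lambda)$ is singular for some $\lambda\in[r,1)$.

Suppose it is the second. Because $\mathbf x$ is symmetric, $H$ preserves the span of the $v_h$ with $h\equiv n-1\pmod2$. On that subspace, which excludes $v_n$, the matrix $-H(-1)=I+T$ is positive definite. So $H(-\lambda)$ is singular for some $\lambda\in[r,1)$.

In either case (2.1) gives a root of $P$ of modulus at least $r$. $\square$

For a small mean, the continuous argument of [9] uses eigenvalues of arbitrarily high frequency, which a finite chain does not have. We use the discriminant of the tridiagonal problem instead. Comparing a discriminant with a Chebyshev polynomial is familiar for self-adjoint periodic Jacobi matrices [14]. Here the necessary alternation comes from a winding argument of Hermite–Biehler type.

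**Lemma 7.** *For every symmetric $\mathbf x\in[0,1)^n$,*
$$\frac{1+f(\mathbf x)^2}2\ge\prod_{j=1}^n(1-x_j)^{1/n}=B^{-1/n}.$$

**Proof.** We may assume $f(\mathbf x)<1$. Fix $r$ with $f(\mathbf x)<r<1$.

*Step 1: the discriminant.* Let $d_j=(1+b_j)\lambda+(1-b_j)/\lambda$. Let $[j,l]$ denote the determinant of the tridiagonal matrix with diagonal $d_j,\dots,d_l$ and off-diagonal entries $-1$. By symmetry, $[2,n]=[1,n-1]$; call this $D$. The Desnanot–Jacobi identity gives $[1,n]\,[2,n-1]=D^2-1$.

Expanding in the two corner entries, and using that each $d_j$ is odd in $\lambda$,
$$\det2H(\lambda)=[1,n]+[2,n-1]+2D,\qquad(-1)^n\det2H(-\lambda)=[1,n]+[2,n-1]-2D.$$
Put $\Delta=[1,n]-[2,n-1]$. Multiplying the last two equations and using (2.1) gives
$$\Delta(\lambda)^2-4=B^2\lambda^{-2n}(1-\lambda^2)P(\lambda)P(-\lambda).\tag{4.1}$$
The function $\Delta$ is a real Laurent polynomial with powers between $-n$ and $n$, and its top term is $B\lambda^n$. Also $\Delta(1)=(n+1)-(n-1)=2$ and $\Delta(-1)=2(-1)^n$.

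There are real polynomials $U$ and $V$, of degrees at most $n$ and $n-1$, such that
$$\Delta(r\zeta)=U(y)+\frac{\zeta-\zeta^{-1}}2V(y),\qquad y=\frac{\zeta+\zeta^{-1}}2.\tag{4.2}$$
Let $\alpha$ be the coefficient of $y^n$ in $U$, and $\beta$ that of $y^{n-1}$ in $V$. Comparing coefficients of $\zeta^n$,
$$\alpha+\beta=(2r)^nB>0.\tag{4.3}$$

*Step 2: alternation.* Consider the curve
$$\Gamma(\omega)=\Delta(r\exp i\omega)=U(\cos\omega)+i\sin\omega\,V(\cos\omega),\qquad0\le\omega\le\pi.$$
By (4.1) it avoids $\pm2$. Since $P(r)>0>P(-r)$, both of its endpoints lie in $(-2,2)$.

Inside $|\lambda|=r$, the function (4.1) has $4n-2$ zeros and a pole of order $2n$. Its argument therefore increases by $2\pi(n-1)$ along the upper semicircle. Choose continuous arguments of $2+\Gamma$ and $2-\Gamma$ starting at $0$. They end at $2\pi N_+$ and $2\pi N_-$, where $N_\pm$ are integers with $N_++N_-=n-1$.

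The first argument is an odd multiple of $\pi$ exactly when $\Gamma\in(-\infty,-2)$. The second is an odd multiple of $\pi$ exactly when $\Gamma\in(2,\infty)$. So $\Gamma$ meets these two rays for at least $|N_+|+|N_-|\ge n-1$ values of $\omega\in(0,\pi)$, and each such value gives a zero of $V$. Moreover $V\not\equiv0$, since otherwise $\Gamma$ could not leave $(-2,2)$.

Hence $V$ has exactly $n-1$ zeros $y_1>\dots>y_{n-1}$, all simple and in $(-1,1)$. Furthermore $N_\pm\ge0$, and each odd multiple of $\pi$ that is met is crossed exactly once, in the increasing direction. Thus $\Gamma$ crosses the left ray downward and the right ray upward. As $\operatorname{Im}\Gamma$ has no other zeros in $(0,\pi)$, the two kinds of crossing alternate. For small $\omega>0$, $\operatorname{Im}\Gamma$ has the sign $\varsigma$ of $\beta$. Therefore
$$\varsigma(-1)^hU(y_h)>2\qquad(1\le h<n).$$

Since $|U(\pm1)|<2$, the values of $\varsigma U$ at $1,y_1,\dots,y_{n-1},-1$ alternately fall and rise. By the mean value theorem, $\varsigma U'$ has alternating signs at $n$ points and is positive at the largest of them. This accounts for all $n-1$ zeros of $U'$, so $\varsigma\alpha>0$. Thus $\alpha$ and $\beta$ have the same sign, and (4.3) shows that
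$$\beta>0,\qquad(-1)^hU(y_h)>2\quad(1\le h<n).\tag{4.4}$$

*Step 3: comparison with a Chebyshev polynomial.* Put
$$y_0=-y_n=\frac{r+r^{-1}}2,\qquad\gamma=\frac{1-r^2}{1+r^2},\qquad Q(y)=U(y)+\gamma yV(y).$$
Taking $\zeta=\pm1/r$ in (4.2) gives $Q(y_0)=2$ and $Q(y_n)=2(-1)^n$. With (4.4), this shows that $(-1)^hQ(y_h)\ge2$ for $0\le h\le n$.

Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and put $R(y)=Q(y)-2\mathcal T_n(y/y_0)$. Then $(-1)^hR(y_h)\ge0$ for all $h$. By Lagrange interpolation, the coefficient of $y^n$ in $R$ is
$$\alpha+\gamma\beta-(2/y_0)^n=\sum_{h=0}^n\frac{R(y_h)}{\prod_{l\ne h}(y_h-y_l)}\ge0.$$
Since $\beta>0$ and $\gamma<1$, (4.3) now gives $(2r)^nB\ge(2/y_0)^n$. That is, $(1+r^2)/2\ge B^{-1/n}$. Letting $r\downarrow f(\mathbf x)$ completes the proof. $\square$

By the arithmetic–geometric mean inequality, $B^{1/n}\le1+\bar b$. Lemma 7 therefore gives $f(\mathbf x)^2\ge(1-\bar b)/(1+\bar b)$. Together with Lemma 6, this proves $f(\mathbf x)\ge F(\bar b)\ge\rho_0$ for every value of $\bar b$.

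Suppose that $f(\mathbf x)=\rho_0$. Then $\bar b=s$, and Lemma 7 gives
$$1+s=\frac2{1+\rho_0^2}\le B^{1/n}\le1+\bar b=1+s.$$
So all the $b_j$ are equal, and $\mathbf x=\mathbf x_0$. A vector in $[0,1]^n$ with some $x_j=1$ has $f=1$. Hence $\mathbf x_0$ is the only minimizer among symmetric vectors in $[0,1]^n$.

The ratio $(f(\mathbf x)-\rho_0)/\|\mathbf x-\mathbf x_0\|$ on this set has a positive lower bound near $\mathbf x_0$, by Theorem 1. Away from $\mathbf x_0$ it has one by continuity and compactness. We arrive at our main result.

**Theorem 3.** *Let $n\ge3$. Every symmetric $\mathbf x\in[0,1)^n$ satisfies*
$$\rho^R(K(\mathbf x))\ge F\Big(\frac1n\sum_{j=1}^n\frac{x_j}{1-x_j}\Big)\ge\rho_0,$$
*where $F$ is given by (2.2). Moreover, there is $\kappa_n>0$ such that*
$$\rho^R(K(\mathbf x))\ge\rho_0+\kappa_n\|\mathbf x-\mathbf x_0\|$$
*for all symmetric $\mathbf x\in[0,1]^n$, and for all symmetric $\mathbf x\in\mathbb C^n$ near $\mathbf x_0$. In particular, $\mathbf x_0$ is the unique global minimizer of the $\lfloor\frac{n+1}2\rfloor$-parameter problem.*

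The local statement for complex $\mathbf x$ is the conclusion of [11, Theorem 1], obtained here without Conjectures 2 and 3 of that paper. For the $n$-parameter problem, we have not determined the global minimum of $f$, nor the smallest $n$ for which it lies below $\rho_0$.
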